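# The cost of eliminating finite enumerations from a three-sorted fragment of set theory with restricted quantification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the finite enumeration operator $\{\text{-},\ldots,\text{-}\}$ can shorten the formulae of the decidable three-sorted fragment of set theory $\mathrm{3LQST}_0^R$. When constructs may be represented with the help of auxiliary free variables, the saving has no recursive bound. More precisely, for every $l\ge1$, enumerations with $l+1$ entries are then non-recursively more succinct than enumerations with at most $l$ entries, even on constructs that need no enumerations at all. They are also strictly more expressive, and it is undecidable whether they can be eliminated. When auxiliary variables are forbidden, singletons alone can yield a doubly exponential saving. For the unordered Cartesian product of $n$ sets, on the other hand, the saving is only quadratic: the shortest enumeration-free formula has length $\Theta(n^2)$, with or without auxiliary variables.

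**Keywords:** stratified syllogistics, finite enumerations, succinctness, unordered Cartesian product, Ramsey's theorem.

## 1 Introduction

Computable set theory looks for classes of set-theoretic formulae, known as *syllogistics*, whose satisfiability can be tested by an algorithm [2]. In a *stratified* syllogistic, separate sorts of variables range over individuals, sets of individuals, collections of such sets, and so on.

Decision procedures were given for a two-sorted language in [10], for a three-sorted language with powerset and general union in [1], and for quantified languages with three and four sorts in [3, 4]. Cantone and Nicolosi-Asmundo [5] then introduced $\mathrm{3LQST}_0^R$, which admits finite enumerations $\{x_1,\ldots,x_k\}$, and proved that it has a small model property. To illustrate the value of enumerations, they expressed the unordered Cartesian product literal $A=X_1\otimes\cdots\otimes X_n$ in two ways. One formula uses an enumeration and has linear length. The other avoids enumerations and runs through all partitions of $\{1,\ldots,n\}$. This compares two particular formulae, and gives no lower bound. Later work on $\otimes$, most recently [6], concerns satisfiability in a one-sorted setting.

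In this paper we ask *how much longer a formula must become when its enumerations are removed or shortened*. Let $\mathcal L_l$ consist of the $\mathrm{3LQST}_0^R$-formulae whose enumerations have at most $l$ entries. We prove the following.

- If auxiliary free variables are allowed, then for every $l\ge1$ the cost of passing from $\mathcal L_{l+1}$ to $\mathcal L_l$ has no recursive bound, even for constructs representable in $\mathcal L_0$. The passage is sometimes impossible, and deciding whether it is possible is $\Sigma^0_2$-hard (Theorem 4.5). In particular, all of this already happens for unordered pairs.
- The shortest $\mathcal L_0$-formula for $A=X_1\otimes\cdots\otimes X_n$ has length $\Theta(n^2)$, with or without auxiliary variables (Theorem 5.2). So the exponential gap reported in [5] is not inherent in the product.
- If auxiliary variables are forbidden, passing from $\mathcal L_1$ to $\mathcal L_0$ can turn length $O(n)$ into length $2^{2^n\pm O(n)}$ (Theorem 5.3).

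Non-recursive trade-offs were discovered in automata theory by Meyer and Fischer [13], and our last step uses Hartmanis' method [12] of deriving them from undecidability. The closest results in logic that we know of are Voigt's non-elementary gap between the separated fragment and the Bernays–Schönfinkel–Ramsey class [18], and the non-recursively short first-order definitions of graphs in [15].

Our main tool turns a large finite model into an infinite one. The idea of stretching a homogeneous set is Ramsey's [16]; see [14] for its connection with syllogistics. The part of the model to be kept fixed is chosen essentially as in [5]. The new point is the size of the model from which stretching can start. Although the quantifiers range over *all* subsets of the domain, this size is bounded by a tower of exponentials whose height depends only on the number of entries in enumerations.

Section 2 recalls the language and fixes what it means to represent a construct. Section 3 develops the stretching technique, and Section 4 proves the main theorem. Section 5 treats the product and singletons, and Section 6 lists some open questions.

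## 2 The language $\mathrm{3LQST}_0^R$ and its subfragments $\mathcal L_l$

We follow [5]. There are *individual variables* $x,y,z,\ldots$, *set variables* $X,Y,Z,\ldots$, and *collection variables* $A,B,C,\ldots$. The *atoms* are:

- of level 0: $\;x=y$, $\;x\in X$, $\;\{x_1,\ldots,x_k\}=X$, $\;\{x_1,\ldots,x_k\}\in A$, with $k\ge1$;
- of level 1: $\;X=Y$, $\;X\in A$.

The *purely universal formulae* are:

- of level 0: $(\forall z_1)\ldots(\forall z_n)\varphi_0$, with $\varphi_0$ a propositional combination of level 0 atoms;
- of level 1: $(\forall Z_1)\ldots(\forall Z_m)\varphi_1$, with $\varphi_1$ a propositional combination of atoms and of purely universal formulae of level 0.

Each formula $(\forall z_1)\ldots(\forall z_n)\varphi_0$ inside such a matrix $\varphi_1$ must be *linked* to $Z_1,\ldots,Z_m$, which means that

$$\neg\varphi_0\rightarrow\bigwedge_{i=1}^n\bigwedge_{j=1}^m z_i\in Z_j \tag{1}$$

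is valid. Thus every counterexample to it lies in $Z_1\cap\cdots\cap Z_m$. A $\mathrm{3LQST}_0^R$-*formula* is a propositional combination of atoms and purely universal formulae, called its *components*. We assume that bound variables are distinct from one another and from free variables.

The version of the enumeration-free language in [3] has a weaker condition, with a disjunction over $j$. Our lower bounds are for condition (1), which is the one in [5].

An *interpretation* $\mathcal M=(D,M)$ has a nonempty domain $D$ and assigns values $Mx\in D$, $MX\subseteq D$ and $MA\subseteq\mathrm{pow}(D)$. Set quantifiers range over all of $\mathrm{pow}(D)$. When $\mathcal M$ is clear, we identify variables with their values.

We write $\mathcal L_l$ for the formulae whose enumerations have at most $l$ entries, so that $\mathcal L_0$ is enumeration-free. The *length* $|\psi|$ is the number of symbol occurrences in $\psi$, a variable counting as one symbol. We put $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$.

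Existential quantifiers abbreviate negated universal ones. If $T$ is an intersection of set variables, $|T|\ge h$ abbreviates the formula asserting that $T$ has $h$ distinct members. It is enumeration-free and linked to every variable of $T$. The formulae $|T|\le h$ and $|T|=h$ are obtained from such formulae propositionally.

### 2.1 Representing constructs

**Definition 2.1.** A *construct* over a finite set $\mathcal V$ of variables is a class $\mathcal K$ of interpretations, membership in which depends only on the domain and on the values of the variables in $\mathcal V$.

Let $\psi$ be a formula whose free variables include $\mathcal V$. Its other free variables are called *auxiliary*. We say that $\psi$ *represents* $\mathcal K$ if $\mathcal K$ consists exactly of the interpretations that become models of $\psi$ for some choice of values of the auxiliary variables, over the same domain. If there are no auxiliary variables, we say that $\psi$ *defines* $\mathcal K$. □

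A representation is what one needs in order to add a construct as a new conjunct to a satisfiability problem.

## 3 Inflated interpretations

### 3.1 Two combinatorial lemmas

Let $F$ and $V$ be disjoint finite sets, let $\mathrm{col}$ be a colouring of $\mathrm{pow}(F\cup V)$ with at most $q$ colours, and let $k\ge1$. Call $H\subseteq V$ *$l$-homogeneous* if, for $W\subseteq F$ and $B\subseteq H$ with $|W|+|B|\le l$, the colour $\mathrm{col}(W\cup B)$ depends only on $W$ and $|B|$. Put

$$r_1=qk,\qquad r_{i+1}=\Bigl(2q^{(|F|+r_i+1)^i}\Bigr)^{r_i+1}. \tag{2}$$

The first lemma is the Erdős–Rado argument [8], carried out with parameters from $F$.

**Lemma 3.1.** *For $l\ge1$, every subset of $V$ with at least $r_l$ elements has an $l$-homogeneous subset with $k$ elements.*

*Proof.* For $l=1$ this is the pigeonhole principle. Assume the statement for $l$ and for all colourings. Put $L=r_l$ and $\tau=q^{(|F|+L+1)^l}$, and take a subset of $V$ with at least $(2\tau)^{L+1}$ elements.

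The *type* of $v$ over a set $G$ is the map $Y\mapsto\mathrm{col}(Y\cup\{v\})$ on the subsets of $G$ with at most $l$ elements. If $|G|\le|F|+L$, there are at most $\tau$ types. Let $V_0$ be a largest class of elements of the given subset with the same type over $F$. For $j=1,\ldots,L$, pick $v_j\in V_{j-1}$, and let $V_j$ be a largest class of elements of $V_{j-1}\setminus\{v_j\}$ with the same type over $F\cup\{v_1,\ldots,v_j\}$. Inductively $|V_j|\ge2(2\tau)^{L-j}$, so we can pick $v\in V_L$.

By the inductive hypothesis, some $k$-element set $H\subseteq\{v_1,\ldots,v_L\}$ is $l$-homogeneous for $\mathrm{col}'(Y)=\mathrm{col}(Y\cup\{v\})$. Let $W\subseteq F$ and $\emptyset\ne B\subseteq H$, with $|W|+|B|\le l+1$, and let $v_j$ be the last element of $B$. Since $v_j,v\in V_{j-1}$, we have $\mathrm{col}(W\cup B)=\mathrm{col}'(W\cup(B\setminus\{v_j\}))$. This depends only on $W$ and $|B|$. ∎

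We shall also need some control over the colours of sets with more than $l$ elements. Making these homogeneous would cost too many exponentials. Property (S) below is much cheaper and will suffice. Its proof uses maximal disjoint subfamilies, as in the sunflower lemma [9].

**Lemma 3.2.** *Let $l,p\ge1$ and $|V|>k+r_l^{\,k}\,2^{|F|}qpk^4$. Then there are distinct $u_1,\ldots,u_k\in V$ such that, putting $B_j=\{u_1,\ldots,u_j\}$ and $B_0=\emptyset$:*

- **(H)** *$B_k$ is $l$-homogeneous;*
- **(S)** *for all $W\subseteq F$ and $0\le t<j\le k$, there are $p$ pairwise disjoint sets $C\subseteq V\setminus B_t$ with $|C|=j-t$ and $\mathrm{col}(W\cup B_t\cup C)=\mathrm{col}(W\cup B_j)$.*

*Proof.* Choose a sequence of $k$ distinct elements of $V$ uniformly at random. The set $B_k$ is distributed as a random $k$-element subset of a random $r_l$-element subset of $V$. By Lemma 3.1, (H) therefore holds with probability at least $r_l^{-k}$.

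Fix $W,t,j$ and condition on $u_1,\ldots,u_t$. For a colour $\gamma$, consider the family of the $(j-t)$-element sets $C\subseteq V\setminus B_t$ with $\mathrm{col}(W\cup B_t\cup C)=\gamma$. Call $\gamma$ *rare* if this family does not have $p$ pairwise disjoint members. In that case, the union of a maximal disjoint subfamily has at most $pk$ elements and meets every member of the family.

Let $R$ be the union of these sets over all rare colours, so that $|R|\le qpk$. Property (S) can fail for $W,t,j$ only if one of $u_{t+1},\ldots,u_j$ lies in $R$. This has probability at most $qpk^2/(|V|-k)$. Summing over $W,t,j$, we find that (S) fails with probability at most $2^{|F|}qpk^4/(|V|-k)<r_l^{-k}$. Hence some sequence satisfies both (H) and (S). ∎

### 3.2 Inflating a large finite model

**Lemma 3.3 (Inflation).** *For each $l\ge1$ there is a constant $c=c(l)$ for which the following holds. Put*

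$$N_1(s,f)=2^{\,f+c\,2^{s^2}},\qquad N_l(s,f)=\exp_{l-1}\bigl((f+2^{s^2})^c\bigr)\quad\text{for } l\ge2.$$

*Let $\chi\in\mathcal L_l$ have length $s$, and put $k=\lfloor\sqrt{ls}\rfloor+l+1$. Let $\mathcal M=(D,M)$ be a finite model of $\chi$, and let $F_0\subseteq D$ satisfy $|D\setminus F_0|>N_l(s,|F_0|)$.*

*Then $\chi$ has a model $\mathcal M^*=(F\cup I,M^*)$, with $F_0\subseteq F\subseteq D$ and $I$ infinite and disjoint from $D$, such that for all free variables $x,X,A$ of $\chi$:*

- **(a)** *$M^*x=Mx$ and $M^*X\cap F=MX\cap F$; moreover, if $D\setminus F_0\subseteq MX$, then $I\subseteq M^*X$;*
- **(b)** *if $Y\subseteq F$ and $|Y|\le2$, then $Y\in M^*A$ iff $Y\in MA$;*
- **(c)** *there is a $k$-element set $B\subseteq D$ such that, for every finite $Y\subseteq I$ with $|Y|\ge k$, we have $Y\in M^*A$ iff $B\in MA$.*

*Proof.* For $Y\subseteq D$, let $\mathrm{col}(Y)$ be the set of the collection variables $A$ of $\chi$ with $Y\in MA$. There are at most $q=2^s$ colours.

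**Construction of $F$.** For each level 1 universal component of $\chi$ that is false in $\mathcal M$, choose a tuple of sets falsifying its matrix. The chosen sets and the values of the free set variables of $\chi$ are called *named*. There are at most $s$ of them. Obtain $F$ by adding to $F_0$:

1. the values of the free individual variables;
2. an element of the symmetric difference of any two distinct named sets;
3. $\min(|J|,l+2)$ elements of each named set $J$;
4. the entries of one counterexample to $\theta$, for each level 0 universal formula $\theta$ occurring in $\chi$ and each assignment of named sets to the set variables bound above $\theta$ (if any) that makes $\theta$ false in $\mathcal M$.

With $f=|F_0|$, we have $|F|\le f+s+s^2+s(l+2)+s^{s+1}=f+O(2^{s^2})$. Here and below in this proof, implied constants depend only on $l$.

Let $V$ be a largest subset of $D\setminus F$ whose elements all belong to the same named sets. Then $|V|\ge|D\setminus F|/2^s$, and each named set either includes $V$ or is disjoint from it. Lemma 3.2 applies with $p=sk$ provided that

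$$|D\setminus F_0|>|F\setminus F_0|+2^s\bigl(k+r_l^{\,k}\,2^{|F|+s}sk^5\bigr). \tag{3}$$

For $l=1$, the right-hand side is at most $2^{f+O(2^{s^2})}$. For $l\ge2$, put $w=f+2^{s^2}$. By (2), $r_1\le w^{O(1)}$ and $r_{i+1}\le2^{(r_i+w)^{O(1)}}$ for $i<l$. Hence $r_l$, and with it the right-hand side of (3), is at most $\exp_{l-1}(w^{O(1)})$. So (3) holds for a suitable $c$. Fix $B_0\subset\cdots\subset B_k\subseteq V$ satisfying (H) and (S).

**Construction of $\mathcal M^*$.** Let $I$ be a new infinite set and $D^*=F\cup I$. For a named set $J$, put

$$J^*=\begin{cases}(J\cap F)\cup I&\text{if }V\subseteq J,\\ J\cap F&\text{otherwise.}\end{cases}$$

By item 2, the map $J\mapsto J^*$ is injective. We call the sets $J^*$ the named subsets of $D^*$. Define

$$\mathrm{col}^*(J^*)=\mathrm{col}(J),\qquad \mathrm{col}^*(Y)=\mathrm{col}\bigl((Y\cap F)\cup B_{\min(|Y\cap I|,k)}\bigr)\ \text{ for unnamed }Y\subseteq D^*.$$

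For the free variables of $\chi$, put $M^*x=Mx$, $M^*X=(MX)^*$ and $M^*A=\{Y:A\in\mathrm{col}^*(Y)\}$.

By item 3, for each named $J$ either $J=J^*\subseteq F$, or both $J$ and $J^*$ have at least $l+2$ elements. Consequently, whether or not $Y\subseteq D^*$ is named,

$$|Y|\le l+1\quad\Longrightarrow\quad\mathrm{col}^*(Y)=\mathrm{col}\bigl((Y\cap F)\cup B_{|Y\cap I|}\bigr). \tag{4}$$

Now (a) is immediate, (b) follows from (4), and (c) holds with $B=B_k$ because nonempty finite subsets of $I$ are unnamed. It remains to prove that $\mathcal M^*\models\chi$.

**Transfer of atoms.** Say that $Y^*\subseteq D^*$ *matches* $Y\subseteq D$ if

$$Y^*\cap F=Y\cap F,\qquad \mathrm{col}^*(Y^*)=\mathrm{col}(Y),\qquad \min(|Y^*|,l+1)=\min(|Y|,l+1).$$

In particular, $J^*$ matches $J$. Evaluate a level 0 atom of $\chi$ over $D^*$ and over $D$, with collection variables interpreted by $M^*$ and $M$. Suppose that:

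- its set variable, if any, receives matching values;
- each of its individual variables receives either the same element of $F$ on both sides, or an element of $I$ and an element of $B_k$, respectively;
- the two sides agree on equalities between these individual variables, and on their membership in the set variable.

Then the atom has the same truth value on both sides. This is clear for $x=y$ and $x\in X$. The atom $\{x_1,\ldots,x_h\}=X$ says that every $x_i$ belongs to $X$ and that the number of distinct $x_i$, which is at most $l$, equals $|X|$. Both conditions are preserved. For $\{x_1,\ldots,x_h\}\in A$, apply (4) and (H).

**Collapsing.** Consider an assignment in $D^*$ to the individual variables of the matrix of a level 0 universal formula in $\chi$. Form a graph on the values lying in $I$, joining two distinct values when they are taken by variables of a common atom.

An atom with $h$ occurrences of individual variables contributes at most $\binom h2\le hl/2$ edges, so there are at most $ls/2$ edges in all. A graph of chromatic number $\kappa$ has at least $\binom\kappa2$ edges. Hence $\kappa\le\lfloor\sqrt{ls}\rfloor+1\le k-1$. A proper colouring thus lets us replace the values in $I$ by elements of $B_{k-1}$ without altering equalities within any atom. We call this replacement *collapsing*.

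**Tuples of named sets.** Let $(\forall Z_1)\ldots(\forall Z_m)\varphi_1$ be a component of $\chi$. We claim that $\varphi_1$ has the same truth value in $\mathcal M$ at a named tuple $(J_1,\ldots,J_m)$ as in $\mathcal M^*$ at $(J_1^*,\ldots,J_m^*)$.

Level 1 atoms are preserved because $J\mapsto J^*$ is injective and preserves colours. Level 0 atoms outside individual quantifiers are preserved by transfer. Let $\theta$ be a level 0 universal formula in $\varphi_1$. If $\theta$ is false over $D$, item 4 gives a counterexample in $F$, which transfers to $D^*$. If $\theta$ is false over $D^*$, collapse a counterexample. An element of $I$ belongs to $J^*$ exactly when an element of $B_k$ belongs to $J$, so the result is a counterexample over $D$. This proves the claim.

The same argument with $m=0$ shows that the atomic components and the level 0 universal components of $\chi$ keep their truth values. The claim also shows that false level 1 universal components remain false, since they have named counterexamples.

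**Other tuples.** Take now an $m$-tuple of subsets of $D^*$ whose distinct unnamed entries are $T_1^*,\ldots,T_r^*$, with $1\le r\le s$. We construct a tuple over $D$ giving $\varphi_1$ the same truth value. Put

$$W_i=T_i^*\cap F,\qquad j_i=\min(|T_i^*\cap I|,k),\qquad O=I\cap T_1^*\cap\cdots\cap T_r^*.$$

Let $t=j_1$ if $r=1$, and $t=\min(|O|,k-1)$ if $r\ge2$. Then $t\le j_i$ for all $i$, and

$$\text{either }\ |O|=t\quad\text{or}\quad|O|>t\ge k-1. \tag{5}$$

Choose pairwise disjoint sets $C_i\subseteq V\setminus B_t$ with $|C_i|=j_i-t$ and $\mathrm{col}(W_i\cup B_t\cup C_i)=\mathrm{col}(W_i\cup B_{j_i})$. If $j_i=t$, take $C_i=\emptyset$. Otherwise (S) offers $sk$ pairwise disjoint candidates, of which at most $(r-1)k$ meet the sets already chosen. Put $T_i=W_i\cup B_t\cup C_i$. These sets have the following properties.

- *$T_i^*$ matches $T_i$.* This follows from the construction, as $k\ge l+1$.
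- *$T_i$ is unnamed.* Since $|T_i\cap V|=j_i<|V|$, a named $T_i$ would be disjoint from $V$. Then $j_i=0$, so $T_i=W_i=T_i^*$ would be fixed by the map $J\mapsto J^*$, and $T_i^*$ would be named.
- *The $T_i$ are distinct.* If $T_i=T_h$ with $i\ne h$, then $W_i=W_h$ and $C_i=C_h=\emptyset$, so $j_i=j_h=t\le k-1$. Thus $T_i^*\cap I$ and $T_h^*\cap I$ have $t\le|O|$ elements and include $O$. Both therefore equal $O$, whence $T_i^*=T_h^*$, a contradiction.
- *$T_1\cap\cdots\cap T_r\subseteq F\cup B_t$.* If $r=1$ then $C_1=\emptyset$, and otherwise the $C_i$ are disjoint.

In the given tuple, replace each $T_i^*$ by $T_i$ and each named $J^*$ by $J$. By the first three properties, the atoms of $\varphi_1$ outside individual quantifiers keep their truth values.

Let $\theta$ be a level 0 universal formula in $\varphi_1$. By linkedness, its counterexamples over $D^*$ lie in $F\cup O$, and its counterexamples over $D$ lie in $F\cup B_t$. Elements of $O$ belong to every $T_i^*$, elements of $B_t$ belong to every $T_i$, and the two kinds of elements agree on corresponding named sets. So a counterexample over $D$ transfers to $D^*$ along any injection of $B_t$ into $O$. Conversely, a counterexample over $D^*$ transfers to $D$ along a bijection in the first case of (5), and by collapsing in the second.

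Hence $\varphi_1$ has the same truth value at the two tuples. Together with the case of named tuples, this shows that true level 1 universal components remain true. Every component of $\chi$ thus keeps its truth value, and $\mathcal M^*\models\chi$. ∎

## 4 The elimination problem for finite enumerations

Fix $l\ge1$. Lemma 3.3 limits the finite bounds that an $\mathcal L_l$-formula can impose on a set with the help of $f$ further elements. We proceed as follows:

- (a) we show that one more entry per enumeration allows much larger finite bounds;
- (b) we let such a bound take effect only when a given computation emits a signal.

### 4.1 A family of constructs

Let $\rho_l(q)$ be the largest size of a set whose $l$-element subsets can be coloured with $q$ colours so that no $(l+1)$-element set is *monochromatic*, that is, has all its $l$-element subsets of one colour. It is finite by Ramsey's theorem [16], and $\rho_1(q)=q$. The next estimate comes from the classical colouring of shift graphs [7].

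**Lemma 4.1.** *$\rho_l(8^n)\ge\exp_l(n)$ for all $l,n\ge1$.*

*Proof.* Let $\sigma_l(q)$ be the largest $N$ such that the increasing $l$-tuples from $\{1,\ldots,N\}$ have a $q$-colouring in which $(x_1,\ldots,x_l)$ and $(x_2,\ldots,x_{l+1})$ differ in colour whenever $x_1<\cdots<x_{l+1}$. Clearly $\sigma_l(q)\le\rho_l(q)$ and $\sigma_1(q)=q$.

Given such a colouring by strings of $h$ bits, colour $(x_1,\ldots,x_{l+1})$ by the pair $(i,\varepsilon)$, where $i$ is the first position at which the colours of $(x_1,\ldots,x_l)$ and $(x_2,\ldots,x_{l+1})$ differ, and $\varepsilon$ is the $i$th bit of the former. If $(x_2,\ldots,x_{l+2})$ received the same pair, the $i$th bit of the colour of $(x_2,\ldots,x_{l+1})$ would be both $1-\varepsilon$ and $\varepsilon$. Therefore $\sigma_{l+1}(2h)\ge\sigma_l(2^h)$.

Since $2^{d-1}-2\ge2^{d-2}$ for $d\ge3$, induction on $l$ gives $\sigma_l(2^d)\ge\exp_l(d-2)$ for all $d\ge3$. Take $d=3n$. ∎

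An *automaton* $\mathcal A$ has a finite alphabet $\Gamma$ with three distinct special symbols $\triangleright,\square,\star$, and maps $\delta_0:\Gamma^2\to\Gamma$ and $\delta:\Gamma^3\to\Gamma$ with $\delta(\square,\square,\square)=\square$. Its *rows* $w_t:\mathbb N\to\Gamma$ are given by $w_0=\triangleright\square\square\cdots$ and

$$w_{t+1}(0)=\delta_0\bigl(w_t(0),w_t(1)\bigr),\qquad w_{t+1}(i)=\delta\bigl(w_t(i-1),w_t(i),w_t(i+1)\bigr)\quad(i\ge1).$$

Its set of *signal times* is $\mathrm{Sig}(\mathcal A)=\{t:w_t(0)=\star\}$. Notice that $0\notin\mathrm{Sig}(\mathcal A)$.

Let $\mathcal V$ consist of individual variables $a,b,e$, set variables $P,Q,U,E$, and collection variables $S_0,S_1$. Let $\mathrm{Frame}$ be the $\mathcal L_0$-formula stating that $P,Q,U$ are pairwise disjoint, that $a\in P\cap E$ and $b\in Q\cap E$, and that, for $i=0,1$,

$$\begin{aligned}
&(\forall Z)(Z\in S_i\rightarrow|Z|=2),\qquad\qquad(\forall Z)(Z\in S_1\rightarrow a\notin Z\wedge b\notin Z),\\
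&(\forall Z)(\forall Z')(Z\in S_i\wedge Z'\in S_i\wedge Z\ne Z'\rightarrow|Z\cap Z'|\le0).
\end{aligned}$$

Thus $S_0$ and $S_1$ are matchings. We orient their pairs by means of $E$, putting

$$\begin{aligned}
\mathrm{Side}(z,z')&\equiv(z\in P\wedge z'\in P)\vee(z\in Q\wedge z'\in Q),\\
\mathrm{Dir}_0(z,z')&\equiv\mathrm{Side}(z,z')\wedge z\in E\wedge z'\notin E,\qquad \mathrm{Dir}_1(z,z')\equiv\mathrm{Dir}_0(z',z),\\
\mathrm{Succ}(z,z')&\equiv\textstyle\bigvee_{i=0,1}\bigl(\mathrm{Dir}_i(z,z')\wedge\{z,z'\}\in S_i\bigr).
\end{aligned}$$

In a model of $\mathrm{Frame}$, every element has at most one successor and at most one predecessor, and $a$ and $b$ have no predecessor. Following successors from $a$ and from $b$, we obtain two maximal paths without repetitions, each finite or infinite:

$$a=p_0,p_1,p_2,\ldots\ \text{ in }P,\qquad\qquad b=q_0,q_1,q_2,\ldots\ \text{ in }Q.$$

Each path is closed under successors and predecessors.

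**Definition 4.2.** The construct $\mathcal K_{\mathcal A}$ over $\mathcal V$ consists of the models of $\mathrm{Frame}$ with the following property: for every $t\in\mathrm{Sig}(\mathcal A)$, if $p_t$ and $q_t$ exist and $e=p_t$, then $|U|\le\rho_l(8^{t+1})$. □

### 4.2 A short representation in $\mathcal L_{l+1}$

**Lemma 4.3.** *From $\mathcal A$ one can compute a formula $\psi_{\mathcal A}\in\mathcal L_{l+1}$ representing $\mathcal K_{\mathcal A}$.*

*Proof.* We use auxiliary collection variables $C_\gamma$, for $\gamma\in\Gamma$, and $A_1,A_2,A_3,G,H$. The formula $\psi_{\mathcal A}$ is the conjunction of $\mathrm{Frame}$ with two groups of formulae.

The first group runs $\mathcal A$, with time along the first path and space along the second. It consists of the following formulae, for all $\alpha,\beta,\gamma\in\Gamma$, with $x,x',y,y',y''$ universally quantified:

- **(C1)** $\{a,b\}\in C_\triangleright\wedge(y\in Q\wedge y\ne b\rightarrow\{a,y\}\in C_\square)$;
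- **(C2)** $x\in P\wedge\mathrm{Succ}(x,x')\wedge\mathrm{Succ}(b,y)\wedge\{x,b\}\in C_\alpha\wedge\{x,y\}\in C_\beta\rightarrow\{x',b\}\in C_{\delta_0(\alpha,\beta)}$;
- **(C3)** $x\in P\wedge\mathrm{Succ}(x,x')\wedge y\in Q\wedge\mathrm{Succ}(y,y')\wedge\mathrm{Succ}(y',y'')\wedge\{x,y\}\in C_\alpha\wedge\{x,y'\}\in C_\beta\wedge\{x,y''\}\in C_\gamma\rightarrow\{x',y'\}\in C_{\delta(\alpha,\beta,\gamma)}$.

The second group stores a colouring of the $l$-element subsets of $U$, three bits at each point of the first path. Call an $(l+1)$-element set $T\subseteq U$ *uniform at* $p\in P$ if, for each $r\in\{1,2,3\}$, either all or none of the sets $B\cup\{p\}$ belong to $A_r$, as $B$ ranges over the $l$-element subsets of $T$. Let $\mathrm{Good}(Z)$ be the conjunction of

$$(\forall z)(z\in Z\rightarrow z\in P\vee z\in U),\qquad|Z\cap U|=l+1,\qquad|Z\cap P|=2,$$

$$(\exists z)(\exists z')\bigl(z\in Z\cap P\wedge z'\in Z\cap P\wedge\mathrm{Succ}(z,z')\bigr),$$

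and

$$\begin{aligned}(\forall z)(\forall z_0)\ldots(\forall z_l)\Bigl(&z\in Z\cap P\wedge\bigwedge_i z_i\in Z\cap U\wedge\bigwedge_{i<j}z_i\ne z_j\\&\rightarrow\bigwedge_{r=1}^3\bigl(\{z,z_0,\ldots,z_{l-1}\}\in A_r\leftrightarrow\{z,z_1,\ldots,z_l\}\in A_r\bigr)\Bigr).\end{aligned}$$

It says that $Z=T\cup\{p,p'\}$, where $p'$ is the successor of $p\in P$ and $T$ is uniform at both points. The second group is:

- **(R1)** $(\forall Z)(\mathrm{Good}(Z)\rightarrow Z\in G)$;
- **(R2)** $(\forall Z)(Z\in G\wedge a\in Z\rightarrow Z\in H)$;
- **(R3)** $(\forall Z)(\forall Z')(Z\in H\wedge Z'\in G\wedge|Z\cap Z'\cap U|\ge l+1\wedge|Z\cap Z'\cap P|\ge1\rightarrow Z'\in H)$;
- **(R4)** $\{e,b\}\in C_\star\rightarrow(\forall Z)(Z\in H\rightarrow e\notin Z)$.

Every individual quantifier in the scope of set quantifiers is restricted to all the quantified sets, so (1) holds. No enumeration has more than $l+1$ entries. Hence $\psi_{\mathcal A}\in\mathcal L_{l+1}$.

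*Every model of $\psi_{\mathcal A}$ is in $\mathcal K_{\mathcal A}$.* By (C1)–(C3) and induction on $t$, we have $\{p_t,q_i\}\in C_{w_t(i)}$ whenever $p_t$ and $q_{t+i}$ exist. Suppose that $t\in\mathrm{Sig}(\mathcal A)$, that $p_t$ and $q_t$ exist, and that $e=p_t$. Then $t\ge1$ and $\{e,b\}\in C_\star$.

Colour each $l$-element set $B\subseteq U$ by the truth values of $B\cup\{p_i\}\in A_r$, for $0\le i\le t$ and $1\le r\le3$. This uses at most $8^{t+1}$ colours. If some $(l+1)$-element set $T$ were monochromatic, all the sets $T\cup\{p_i,p_{i+1}\}$ with $i<t$ would be in $G$, by (R1). They would then be in $H$, by (R2) and (R3). The last of them contains $e$, against (R4). Therefore $|U|\le\rho_l(8^{t+1})$.

*Every member of $\mathcal K_{\mathcal A}$ can be made a model of $\psi_{\mathcal A}$.* Put $\{p_t,q_i\}$ in $C_{w_t(i)}$ whenever $p_t$ and $q_{t+i}$ exist. Put $\{p_t,y\}$ in $C_\square$ for every $p_t$ and every $y\in Q$ off the second path. Put nothing else in the $C_\gamma$. Then (C1) and (C2) hold. So does (C3), because $y,y',y''$ are either all on the path or all off it, and $\delta(\square,\square,\square)=\square$.

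If $\{e,b\}\notin C_\star$, take $A_r=\emptyset$ and $G=H=\mathrm{pow}(D)$. Then (R1)–(R4) hold.

Otherwise $e=p_t$ for some $t\in\mathrm{Sig}(\mathcal A)$ such that $q_t$ exists. By Definition 4.2, the $l$-element subsets of $U$ can be coloured by strings of $3(t+1)$ bits with no monochromatic $(l+1)$-element set. For $0\le i\le t$, put $B\cup\{p_i\}$ in $A_r$ exactly when bit number $3i+r$ of the colour of $B$ is 1, and put nothing else in $A_r$. Let $G$ consist of the sets satisfying $\mathrm{Good}$. Let $H$ consist of the sets $T\cup\{p_i,p_{i+1}\}$ with $T$ uniform at each of $p_0,\ldots,p_{i+1}$.

Then (R1) and (R2) hold. The premises of (R3) force $Z'$ to have the same part $T$ in $U$ as $Z$, and a part in $P$ which is the same edge of the path or an adjacent one. As $T$ is uniform at both ends of that edge, $Z'\in H$. Finally, a member of $H$ containing $p_t$ would give a set uniform at $p_0,\ldots,p_t$, hence monochromatic. So (R4) holds as well. ∎

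### 4.3 Representations with shorter enumerations

**Lemma 4.4.**

- **(a)** *If $\mathrm{Sig}(\mathcal A)$ is finite, then $\mathcal K_{\mathcal A}$ is representable in $\mathcal L_0$.*
- **(b)** *There is a constant $d$, depending only on $l$, such that if an $\mathcal L_l$-formula of length $s$ represents $\mathcal K_{\mathcal A}$, then $t<d\,2^{s^2}$ for every $t\in\mathrm{Sig}(\mathcal A)$.*

*Proof.* (a) Let $h$ bound the signal times, and take auxiliary set variables $Y_0,\ldots,Y_h$. Form the conjunction of $\mathrm{Frame}\wedge e=e\wedge a\in Y_0\wedge b\in Y_0$ with the formulae

$$(\forall Z)\Bigl(Z\in S_i\rightarrow(\forall z)(\forall z')\bigl(z\in Z\wedge z'\in Z\wedge\mathrm{Dir}_i(z,z')\wedge z\in Y_j\rightarrow z'\in Y_{j+1}\bigr)\Bigr)$$

for $i=0,1$ and $j<h$, and the formulae

$$e\in Y_t\wedge e\in P\wedge|Y_t\cap Q|\ge1\ \rightarrow\ |U|\le\rho_l(8^{t+1})$$

for $t\in\mathrm{Sig}(\mathcal A)$. In any model, $Y_j$ contains whichever of $p_j,q_j$ exist, so the model belongs to $\mathcal K_{\mathcal A}$. Conversely, a member of $\mathcal K_{\mathcal A}$ becomes a model when $Y_j$ consists of exactly these elements.

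(b) Let $\chi\in\mathcal L_l$ represent $\mathcal K_{\mathcal A}$, with $|\chi|=s$. Let $t\in\mathrm{Sig}(\mathcal A)$ and $n=t+1$. Consider the interpretation whose domain is the disjoint union of

$$P=\{p_0,\ldots,p_t\},\qquad Q=\{q_0,\ldots,q_t\},\qquad\text{and a set }U\text{ with }\rho_l(8^n)\text{ elements}.$$

Put $a=p_0$, $b=q_0$ and $e=p_t$. Let $E$ consist of the $p_i$ and $q_i$ with $i$ even. Let $S_0$ and $S_1$ consist of the pairs $\{p_i,p_{i+1}\}$ and $\{q_i,q_{i+1}\}$ with $i$ even and odd, respectively. This interpretation belongs to $\mathcal K_{\mathcal A}$, so it becomes a model of $\chi$ for suitable values of the auxiliary variables.

Suppose that $|U|>N_l(s,2n)$, and apply Lemma 3.3 with $F_0=P\cup Q$. By its parts (a) and (b), we obtain a model of $\chi$ in which both paths survive, $e=p_t$, and $U$ is infinite. Such a model is not in $\mathcal K_{\mathcal A}$, a contradiction. Hence

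$$\rho_l(8^n)\le N_l(s,2n).$$

For $l=1$ this reads $2^{3n}\le2^{2n+c2^{s^2}}$, so $n\le c\,2^{s^2}$. For $l\ge2$, Lemma 4.1 gives $2^n\le(2n+2^{s^2})^c$. Then either $n\le2^{s^2}$, or $2^n\le(3n)^c$, which bounds $n$ by a constant. ∎

**Theorem 4.5.** *Let $l\ge1$. For representations in the sense of Definition 2.1, where auxiliary variables are allowed, the following hold.*

1. *Some construct is representable in $\mathcal L_{l+1}$ but not in $\mathcal L_l$.*
2. *For every total recursive function $g$, some construct has a representation $\psi\in\mathcal L_{l+1}$ and a representation in $\mathcal L_0$, while all its representations in $\mathcal L_l$ are longer than $g(|\psi|)$.*
3. *Given $\psi\in\mathcal L_{l+1}$ and a set $\mathcal V$ of its free variables, it is $\Sigma^0_2$-hard to decide whether the construct over $\mathcal V$ represented by $\psi$ is representable in $\mathcal L_l$. The same holds for representability in $\mathcal L_0$.*

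*Proof.* By Lemma 4.4, the following three statements are equivalent: $\mathrm{Sig}(\mathcal A)$ is finite; $\mathcal K_{\mathcal A}$ is representable in $\mathcal L_0$; $\mathcal K_{\mathcal A}$ is representable in $\mathcal L_l$. Taking an automaton with infinitely many signal times and applying Lemma 4.3 proves statement 1.

From a Turing machine with a one-way infinite, initially blank tape, one can compute an automaton whose rows are its successive configurations. The scanned cell holds a pair consisting of a state and a symbol, and $\star$ can be any chosen non-initial pair. Thus the machine can emit a signal by visiting cell 0 in a designated state.

Given a program that enumerates a set, let the machine simulate it and signal once for each new element. Then $\mathrm{Sig}(\mathcal A)$ is finite exactly when the enumerated set is finite. Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete [17], and $\psi_{\mathcal A}$ is computable from $\mathcal A$. This proves statement 3.

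Finally, suppose that statement 2 fails for $g$. Given a program, construct an automaton $\mathcal A$ that signals exactly once if the program halts, and never otherwise. In both cases $\mathcal K_{\mathcal A}$ is representable in $\mathcal L_0$. By our supposition, it has an $\mathcal L_l$-representation of length at most $s=g(|\psi_{\mathcal A}|)$. By Lemma 4.4(b), the program halts if and only if $\mathcal A$ signals before time $d\,2^{s^2}$. This decides the halting problem, a contradiction. ∎

## 5 The cost of two explicit constructs

### 5.1 The unordered Cartesian product

Recall that $X_1\otimes\cdots\otimes X_n$ is the collection of the sets $\{x_1,\ldots,x_n\}$ with $x_i\in X_i$ for each $i$. We avoid listing partitions by describing a failure of Hall's condition with a single block of quantifiers. Put

$$\mathrm{Fail}(y_0,\ldots,y_n)\equiv\bigwedge_{1\le i<j\le n}(y_i=y_j\rightarrow y_i=y_0)\ \wedge\ \bigwedge_{i=1}^n\bigwedge_{j=0}^n(y_j\in X_i\rightarrow y_i\ne y_0).$$

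**Lemma 5.1.** *A set $Z$ belongs to $X_1\otimes\cdots\otimes X_n$ if and only if it meets every $X_i$ and no $y_0,\ldots,y_n\in Z$ satisfy $\mathrm{Fail}$.*

*Proof.* For finite $S\subseteq Z$, put $\nu(S)=\{i:S\cap X_i\ne\emptyset\}$. Call $S$ *deficient* if $|\nu(S)|<|S|$. We first show that $\mathrm{Fail}$ has a solution in $Z$ exactly when $Z$ has a deficient subset.

Given a solution, put $S=\{y_0,\ldots,y_n\}$ and $L=\{i:y_i\ne y_0\}$. The first conjunct gives $|S|=|L|+1$ and the second gives $\nu(S)\subseteq L$, so $S$ is deficient. Conversely, given a deficient $S$, pick $y_0\in S$, pick distinct $y_i\in S\setminus\{y_0\}$ for $i\in\nu(S)$, and put $y_i=y_0$ for the other indices. This is a solution.

If $Z=\{x_1,\ldots,x_n\}$ with $x_i\in X_i$, then $Z$ meets every $X_i$. Choosing for each $z\in Z$ an index $i$ with $x_i=z$ shows that no subset is deficient.

Conversely, suppose that $Z$ meets every $X_i$ and has no deficient subset. Then $|Z|\le n$, and Hall's theorem [11] yields an injection $h:Z\to\{1,\ldots,n\}$ with $z\in X_{h(z)}$. Put $x_{h(z)}=z$, and choose $x_i\in Z\cap X_i$ for the remaining indices. Then $Z=\{x_1,\ldots,x_n\}$. ∎

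**Theorem 5.2.** *The literal $A=X_1\otimes\cdots\otimes X_n$ is defined by an $\mathcal L_0$-formula of length $O(n^2)$. For $1\le l\le n$, each of its representations in $\mathcal L_l$ has length at least $(n-l)^2/l$. Hence, for every fixed $l\ge0$, its shortest definition and its shortest representation in $\mathcal L_l$ both have length $\Theta(n^2)$.*

*Proof.* By Lemma 5.1, the literal is defined by

$$(\forall Z)\Bigl(Z\in A\leftrightarrow\Bigl(\bigwedge_{i=1}^n|Z\cap X_i|\ge1\ \wedge\ (\forall y_0)\ldots(\forall y_n)\Bigl(\bigwedge_{j=0}^ny_j\in Z\rightarrow\neg\mathrm{Fail}(y_0,\ldots,y_n)\Bigr)\Bigr)\Bigr).$$

This formula satisfies (1) and has length $O(n^2)$.

Now let $\chi\in\mathcal L_l$ be a representation of length $s$. Take a finite $D$ with $|D|>N_l(s,0)$. Interpret every $X_i$ as $D$, and $A$ as the collection of the nonempty subsets of $D$ with at most $n$ elements. Choose values of the auxiliary variables that satisfy $\chi$, and apply Lemma 3.3 with $F_0=\emptyset$.

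If $k\le n$, the set $B$ of part (c) belongs to $MA$. Then $M^*A$ contains sets with $n+1$ elements, which no product of $n$ sets does. Therefore $\lfloor\sqrt{ls}\rfloor+l+1=k\ge n+1$, and $s\ge(n-l)^2/l$. The lower bound for $\mathcal L_0$ follows from $\mathcal L_0\subseteq\mathcal L_1$. ∎

### 5.2 Singletons without auxiliary variables

Large savings also occur under plain logical equivalence. Consider the following $\mathcal L_1$-formula, of length $O(n)$:

$$\eta_n\equiv(\forall z)(\forall z')\Bigl(\bigwedge_{i=1}^n(z\in X_i\leftrightarrow z'\in X_i)\rightarrow z=z'\Bigr)\wedge(\forall Z)\bigl(Z\in A\rightarrow(\exists z)(z\in Z\wedge\{z\}\in B)\bigr).$$

**Theorem 5.3.** *The formula $\eta_n$ is equivalent to an $\mathcal L_0$-formula with the same free variables. The shortest such formula has length $2^{2^n\pm O(n)}$.*

*Proof.* For $\beta\subseteq\{0,1\}^n$, let $\mathrm{Hit}_\beta(Z)$ state that some $z\in Z$ has its pattern of membership in $X_1,\ldots,X_n$ in $\beta$. This is a linked formula of length $O(n2^n)$. Under the first conjunct of $\eta_n$, distinct elements have distinct patterns. The second conjunct can therefore be replaced by

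$$\bigvee_\beta\Bigl((\forall Z)\bigl(|Z|=1\rightarrow(Z\in B\leftrightarrow\mathrm{Hit}_\beta(Z))\bigr)\wedge(\forall Z)\bigl(Z\in A\rightarrow\mathrm{Hit}_\beta(Z)\bigr)\Bigr).$$

This proves the upper bound.

For the lower bound, let $n\ge2$ and $N=2^n$. Let $\chi\in\mathcal L_0$ have length $s$ and be equivalent to $\eta_n$, with the same free variables. Put $D=\{0,1\}^n$ and $X_i=\{u\in D:u_i=1\}$. Let $\mathcal H$ be the family of the subsets of $D$ with $N/2$ elements, other than $X_1,\ldots,X_n$. For $\mathcal F\subseteq\mathcal H$ and $\beta\subseteq D$, let $\mathcal M_{\mathcal F,\beta}$ interpret $A$ as $\mathcal F$ and $B$ as $\{\{u\}:u\in\beta\}$.

The *signature* of $\mathcal F$ records:

- the number $|\mathcal F|$;
- for each $u\in D$, the number of members of $\mathcal F$ containing $u$;
- for each level 1 universal component of $\chi$, whether its matrix holds in $\mathcal M_{\mathcal F,\beta}$ at all tuples having no singleton entry.

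The last item does not depend on $\beta$, because $\chi$ has no enumerations and $B$ contains only singletons. There are at most $2^{N(N+1)+s}$ signatures.

Suppose that $\mathcal F$ and $\mathcal F'$ have the same signature. We show that $\mathcal M_{\mathcal F,\beta}$ and $\mathcal M_{\mathcal F',\beta}$ agree on $\chi$, for every $\beta$. They agree on atomic components and on level 0 universal components, since no $X_i$ belongs to $A$ or $B$. For a level 1 universal component, only tuples with a singleton entry $\{u\}$ remain to be considered.

By the first two items, some permutation $\pi$ of $\mathrm{pow}(D)$ fixes every set outside $\mathcal H$, maps $\mathcal F$ onto $\mathcal F'$, and preserves membership of $u$. Applying $\pi$ to the tuple, while passing from $\mathcal F$ to $\mathcal F'$, preserves all level 1 atoms. By linkedness, the only possible counterexample to an inner level 0 universal formula is $(u,\ldots,u)$. Whether it is one depends only on which sets contain $u$. As $\chi$ has no free individual variables, the matrix keeps its truth value. By symmetry, the two interpretations agree on the component, and hence on $\chi$.

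On the other hand, let $Y\in\mathcal F\setminus\mathcal F'$ and put $\beta=D\setminus Y$. The set $Y$ is the only member of $\mathcal H$ that misses $\beta$. So $\eta_n$ is false in $\mathcal M_{\mathcal F,\beta}$ and true in $\mathcal M_{\mathcal F',\beta}$. Distinct families must therefore have distinct signatures, which gives

$$s\ge\binom N{N/2}-n-N(N+1).$$

For large $n$ the right-hand side is $2^{2^n-O(n)}$. ∎

## 6 Conclusions and future work

The unordered Cartesian product gains only quadratically from finite enumerations, but $\mathrm{3LQST}_0^R$ as a whole gains much more. With auxiliary variables, each entry after the first adds expressive power and yields savings with no recursive bound. Without auxiliary variables, singletons already yield a doubly exponential saving.

Three questions remain open. The first is whether the saving has a recursive bound when auxiliary variables are forbidden, since Theorem 5.3 gives only a lower bound on the worst case. The second is whether the order $n^2/l$ in Theorem 5.2 can be attained when $l$ grows with $n$. The third concerns the weaker linkedness condition of [3]. The formula in Theorem 5.2 satisfies it too, but all our lower bounds rely on counterexamples lying in the intersection of the quantified sets.

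## References

[1] D. Cantone and V. Cutello. Decision procedures for stratified set-theoretic syllogistics. In *Proc. ISSAC*, 1993.

[2] D. Cantone, A. Ferro, and E. G. Omodeo. *Computable Set Theory*. Oxford University Press, 1989.

[3] D. Cantone and M. Nicolosi-Asmundo. On the satisfiability problem for a 3-level quantified syllogistic. arXiv:1304.2412.

[4] D. Cantone and M. Nicolosi-Asmundo. On the satisfiability problem for a 4-level quantified syllogistic and some applications to modal logic. *Fundamenta Informaticae* 124, 2013. arXiv:1209.1943.

[5] D. Cantone and M. Nicolosi-Asmundo. The decision problem for a three-sorted fragment of set theory with restricted quantification and finite enumerations. *Electronic Notes in Theoretical Computer Science* 322, 2016. arXiv:1506.01476.

[6] D. Cantone and P. Ursino. Cartesian products in Boolean set theory: NEXPTIME-completeness of satisfiability. arXiv:2611.38720, 2026.

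[7] P. Erdős and A. Hajnal. On chromatic number of infinite graphs. In *Theory of Graphs (Tihany, 1966)*, Academic Press, 1968.

[8] P. Erdős and R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proc. London Math. Soc.* (3) 2, 1952.

[9] P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.* 35, 1960.

[10] A. Ferro and E. G. Omodeo. An efficient validity test for formulae in extensional two-level syllogistic. *Le Matematiche* 33, 1978.

[11] P. Hall. On representatives of subsets. *J. London Math. Soc.* 10, 1935.

[12] J. Hartmanis. On the succinctness of different representations of languages. *SIAM J. Comput.* 9, 1980.

[13] A. R. Meyer and M. J. Fischer. Economy of description by automata, grammars, and formal systems. In *Proc. 12th Symposium on Switching and Automata Theory*, 1971.

[14] E. G. Omodeo, A. Policriti, and A. I. Tomescu. Set-syllogistics meet combinatorics. *Mathematical Structures in Computer Science* 27, 2017.

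[15] O. Pikhurko, J. Spencer, and O. Verbitsky. Succinct definitions in the first order theory of graphs. *Annals of Pure and Applied Logic* 139, 2006. arXiv:math/0401307.

[16] F. P. Ramsey. On a problem of formal logic. *Proc. London Math. Soc.* (2) 30, 1930.

[17] R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[18] M. Voigt. A fine-grained hierarchy of hard problems in the separated fragment. In *Proc. LICS*, 2017. arXiv:1704.02145.
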